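# A mode-coupling glass transition in noisy networks with negative, non-decaying speed-driven plasticity: exact threshold and a memory lifetime of order $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synapses that change in proportion to postsynaptic speed were recently predicted to slow down random recurrent networks. We prove that, with white neuronal noise, negative plasticity and no synaptic decay, this slowing ends in a sharp glass transition. For tanh units there are three results. First, although the couplings are asymmetric, neurons and synapses together obey detailed balance, and every finite network converges to a state in which they are all independent Gaussians. Second, in this state the autocorrelation converges, as the number $N$ of neurons grows, to the solution of a schematic mode-coupling equation. Third, up to an explicit critical learning rate, the equilibrated network forgets its activity pattern in a time independent of $N$. Above that rate it keeps a fixed overlap with the pattern for a time of order $N$, and no longer. The best least-squares decoder, even one reading every synapse, has the same threshold and lifetime.

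*Introduction.*—Plasticity driven by the time derivative of postsynaptic activity has been proposed to stabilize persistent firing [1], to organize working memory [2], and to train generative recurrent networks [3]. Wen and Huang [4] coupled such a rule to the classic random network [5] and derived its dynamical mean-field theory (DMFT). At a fixed synaptic decay time, they found that negative plasticity stretches the time scale of the activity without moving the chaos transition. This leaves open whether the rule can create a phase of its own, in which an ongoing pattern is retained while the synapses keep changing. Hebbian plasticity can store an ongoing pattern, but the mechanism of Ref. [6] requires halting the synapses. The lifetime of such a memory is also outside the reach of DMFT, which sends $N\to\infty$ at fixed time.

Here, we answer both questions for a noisy network with slow synapses. The starting point is that the friction kernel and the noise covariance in the DMFT of Ref. [4] become proportional when synaptic decay is removed. We show that this reflects an exact detailed balance, and that the equilibrium DMFT is the schematic equation of the mode-coupling theory (MCT) of glasses [7,8]. Our main result goes beyond DMFT. For tanh units, at every learning rate above the threshold, the correlation plateau of the finite network lasts a time bounded above and below by multiples of $N$.

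The schematic equation also governs spherical spin glasses [9], where it has been proved on fixed time intervals [10]. Their long-lived states are protected by extensive free-energy barriers [11], whereas our energy is quadratic. The closest precedent is the model of Kawasaki and Kim [12], which combines Gaussian statics with a degenerate diffusion matrix. Its closed equations contain additional kernels, and its transition was found numerically. Lifetimes proportional to $N$ are familiar for a variable stored on a low-dimensional attractor [13], but here the stored pattern has $N$ analog components. We know of no earlier model in which the lifetime of an MCT plateau is determined, up to constant factors, throughout the glass phase.

*Model.*—We consider $N\ge2$ neurons without self-couplings:

$$
dx_i=\Big[-x_i+\sum_{j\ne i}J_{ij}\phi(x_j)\Big]dt+\sqrt{2T}\,dB_i, \tag{1}
$$

$$
dJ_{ij}=-\frac{J_{ij}-(J_0)_{ij}}{\tau_s}\,dt-\frac{\gamma}{N}\,\phi(x_j)\,dx_i\qquad(i\ne j). \tag{2}
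$$

The $B_i$ are independent Brownian motions, and $\gamma>0$ is the learning rate. At $T=0$ this is the model of Ref. [4] with $\lambda=-\gamma\tau_s$, apart from self-couplings. Since $i\neq j$, the Itô and Stratonovich readings agree. **Unless stated otherwise, $T>0$ and $\tau_s=\infty$.**

We assume that $\phi$ is smooth, that it and each of its derivatives are bounded, and that

$$
\phi''(x)^2+\phi'''(x)^2\ge a_1e^{-a_2|x|}\quad\text{for some }a_1,a_2>0. \tag{3}
$$

This covers tanh and all its shifted and rescaled versions. The letter $Z$ denotes a standard Gaussian. The letter $K$ denotes constants that depend only on $\phi,\gamma,T$, unless stated otherwise.

*Neurons and synapses reach a common equilibrium.*—Define

$$
E(x,J)=\frac12|x|^2+\frac{N}{2\gamma}\sum_{i\ne j}J_{ij}^2 .
$$

**Theorem 1.** *Let $\tau_s=\infty$.*

*(a) If $T=0$, then $\dot E=-|\dot x|^2$. Every trajectory is bounded, and $\dot x,\dot J\to0$.*

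*(b) If $T>0$, the process is reversible with respect to $\mu\propto e^{-E/T}$. Its law converges to $\mu$ in total variation from every initial condition.*

Under $\mu$ all variables are independent, with

$$
x_i\sim\mathcal N(0,T),\qquad J_{ij}\sim\mathcal N(0,g^2/N),\qquad g^2=\gamma T. \tag{4}
$$

The plasticity therefore generates the classic asymmetric ensemble and selects its gain.

To expose the structure, put $x=\sqrt T\,y$, $J=\sqrt{\gamma T/N}\,A$ and $\psi(y)=\sqrt\gamma\,\phi(\sqrt T y)$. Write $\psi_j=\psi(y_j)$ and $h_i=N^{-1/2}\sum_{j\ne i}A_{ij}\psi_j$. Then $\mu$ is the standard Gaussian measure, and

$$
dy_i=(h_i-y_i)\,dt+\sqrt2\,dB_i,\qquad dA_{ij}=-N^{-1/2}\psi_j\,dy_i. \tag{5}
$$

A neuron can move only together with its incoming synapses, along the vector field

$$
X_i=\partial_{y_i}-N^{-1/2}\sum_{j\ne i}\psi_j\,\partial_{ij},\qquad \partial_{ij}=\frac{\partial}{\partial A_{ij}} .
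$$

Its adjoint in $L^2(\mu)$ is $X_i^*=-X_i+y_i-h_i$. Hence the generator of Eq. (5) and its Dirichlet form are

$$
L=-\sum_iX_i^*X_i,\qquad \mathcal E(u)=\sum_i\|X_iu\|_2^2. \tag{6}
$$

We write $P_t=e^{tL}$. The proofs of Theorems 1–5 are completed in the Supplemental Material (SM) below.

*Dynamical mean-field theory.*—From now on the network starts from $\mu$. We define the overlap and the autocorrelation by

$$
q_N(t)=\frac{x(t)\cdot x(0)}{NT},\qquad C_N(t)=\mathbb E\,q_N(t)=\langle y_1,P_ty_1\rangle .
$$

For standard Gaussians $Z_1,Z_2$ with correlation $c$, let

$$
F(c)=\mathbb E\,\psi(Z_1)\psi(Z_2)=\sum_{k\ge0}v_kc^k,\qquad v_k=\frac{[\mathbb E\,\psi^{(k)}(Z)]^2}{k!}. \tag{7}
$$

At $\tau_s=\infty$, the single-site equation of Ref. [4] has friction kernel $\gamma C_\phi$ and noise covariance $g^2C_\phi$, where $C_\phi$ is the rate autocorrelation. The synapses thus act as a heat bath [14] at temperature $g^2/\gamma$, which equals $T$ by Eq. (4).

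**Theorem 2.** *The equation*

$$
\dot C(t)+C(t)+\int_0^tF\big(C(t-s)\big)\,\dot C(s)\,ds=0,\qquad C(0)=1, \tag{8}
$$

*has a unique $C^1$ solution with values in $[0,1]$, and this solution is nonincreasing. For each $t_0<\infty$,*

$$
\sup_{t\le t_0}\mathbb E\,[q_N(t)-C(t)]^2\le K(t_0)\,N^{-1/2}.
$$

Equation (8) is the schematic MCT equation, with vertices set by the Hermite coefficients of the activation. Let $f$ be the largest root in $[0,1)$ of the first equation below, and define $\rho$ by the second:

$$
\frac{f}{1-f}=F(f),\qquad \rho=(1-f)^2F'(f). \tag{9}
$$

As $t\to\infty$, the integral in Eq. (8) tends to $F(C(\infty))[C(\infty)-1]$ by dominated convergence. So $\dot C$ converges, necessarily to zero, and $C(\infty)$ is a root. In particular $C(\infty)\le f$. Equality is the classical maximum property of MCT [8], which we do not use.

The condition $\rho<1$ is generic. If $f>0$, it is the largest solution of $H(c)=1/\gamma$, where $H(c)=(1-c)F(c)/(\gamma c)$ does not depend on $\gamma$ and $H(1)=0$. Therefore

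$$
0\ge(\log H)'(f)=\frac{\rho-1}{f(1-f)} .
$$

Since $H$ is analytic and nonconstant on $(0,1)$, we have $\rho<1$ except at countably many $\gamma$. For tanh there will be no exceptions.

*Negative plasticity cages the activity for a time of order $N$.*—Theorem 2 concerns bounded times. The next bound holds at all times.

**Theorem 3.** *If $f>0$ and $\rho<1$, then for all $N$ and $t$,*

$$
C_N(t)\ge f-K\sqrt{t/N}-K\,N^{-1/2}\log N .
$$

The proof constructs the center of the cage from the instantaneous state. With $\chi(m)=\mathbb E\,\psi(m+\sqrt{1-f}\,Z)$, the center approximately solves

$$
m=fy+(1-f)\,N^{-1/2}A\chi(m).
$$

A unit move along $X_i$ changes the first term by $f$ in coordinate $i$. The accompanying synaptic change alters the second term by $-(1-f)F(f)+O(N^{-1/2})$. The two cancel by Eq. (9). Thus the MCT plateau equation is the condition for $m$ to be almost conserved.

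*Synaptic diffusion destroys the cage on the same time scale.*—A closed loop in neuronal space leaves a small change in the synapses. With $\mathrm{ad}_XY=[X,Y]$, direct differentiation gives

$$
\mathrm{ad}_{X_j}^{\,r}X_i=-N^{-1/2}\psi^{(r)}(y_j)\,\partial_{ij}\qquad(i\ne j,\ r\ge2). \tag{10}
$$

Steps of size $N^{-1/2}$ suggest that the synapses are renewed in time $N$. This identity yields the matching bound.

**Theorem 4.** *For all $\gamma,T>0$, all $N$ and all $t>0$,*

$$
\int_0^\infty C_N(s)\,ds\le KN,\qquad \mathbb E\,q_N(t)^2\le K\Big(\frac Nt+\frac1N\Big).
$$

*Finite synaptic time.*—We now allow $1\le\tau_s<\infty$. As in Ref. [4], we take $J(0)=J_0$ and an independent Gaussian $x(0)$. Their variances are chosen according to Eq. (4), which is now an assumption.

**Theorem 5.** *(a) If $J_0$ is quenched, then for each fixed $t$, $q_N(t)\to C(t)$ in probability as $N,\tau_s\to\infty$ in any manner.*

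*(b) Suppose instead that the entries of $J_0$ are independent stationary Ornstein–Uhlenbeck processes with variance $\gamma T/N$ and correlation time $\tau_s$. Put $t_*=\min(N,\tau_s)$. Then $\mathbb E\,q_N(t)\le Kt_*/t$. If $f=0$ or $\rho<1$, then $\mathbb E\,q_N(t)\to f$ whenever $t\to\infty$ and $t/t_*\to0$.*

*Results.*—We return to $\tau_s=\infty$ and assemble the phase diagram. To measure the memory available to any readout, define

$$
\mathrm{err}_N(t)=\inf_{\hat x}\frac{\mathbb E\,|x(0)-\hat x(x(t),J(t))|^2}{NT},
$$

where $\hat x$ ranges over all measurable functions. Guessing zero gives error $1$.

**Theorem 6.** *Let $T>0$ and $\tau_s=\infty$, start from $\mu$, and let $t_N\to\infty$ as $N\to\infty$.*

*(i) If $f=0$, or if $t_N/N\to\infty$, then $q_N(t_N)\to0$ in $L^2$ and $\mathrm{err}_N(t_N)\to1$.*

*(ii) If $f>0$, $\rho<1$ and $t_N/N\to0$, then $q_N(t_N)\to f$ in $L^2$ and $\mathrm{err}_N(t_N)\to1-f$. For large $N$, the time at which $C_N$ falls to $f/2$ lies between $N/K$ and $KN$.*

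*(iii) For $\phi=\tanh$, we have $f>0$ if and only if*

$$
\gamma>\gamma_c(T)=\frac{1}{T\,[\mathbb E\,\mathrm{sech}^2(\sqrt T Z)]^2}. \tag{11}
$$

*In that case $\rho<1$, and*

$$
1-\frac{\gamma_c}{\gamma}\le f\le\frac{\gamma^2-\gamma_c^2}{\gamma^2+\gamma_c^2}.
$$

*Proof.* By reversibility,

$$
\mathbb E\,q_N(t)^2=N^{-2}\sum_{i,j}\langle y_iy_j,P_t(y_iy_j)\rangle
$$

is nonincreasing in $t$. Theorem 2 then gives $\limsup\mathbb E\,q_N(t_N)^2\le f^2$. Together with Theorems 3 and 4, this proves the statements about $q_N$ and $C_N$.

Reversibility also shows that the conditional mean of $y(0)$ given the state at time $t$ is $P_ty$ evaluated at that state. Hence $\mathrm{err}_N(t)=1-C_N(2t)$, which completes (i) and (ii).

For (iii), the even $v_k$ vanish and $v_1=\gamma/\gamma_c$. We have $\psi'(y)=\int\cos(\xi y)\,w(\xi)\,d\xi$, where $w(\xi)\propto\xi/\sinh(\pi\xi/2\sqrt T)$ is positive and decreasing in $|\xi|$. Chebyshev's association inequality gives

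$$
|\mathbb E\,\psi^{(2l+1)}(Z)|=\int\xi^{2l}e^{-\xi^2/2}w(\xi)\,d\xi\le(2l-1)!!\;\mathbb E\,\psi'(Z).
$$

Thus $(2l+1)v_{2l+1}\le v_1\binom{2l}{l}4^{-l}$, and for $0<c<1$,

$$
v_1\le F(c)/c\le F'(c)\le v_1/\sqrt{1-c^2}.
$$

If $f>0$, then $(1-f)F(f)/f=1$, so

$$
v_1(1-f)\le1\le v_1\sqrt{(1-f)/(1+f)}.
$$

This forces $v_1>1$ and gives both bounds on $f$. It also gives $\rho\le\sqrt{(1-f)/(1+f)}<1$. Conversely, if $v_1>1$, a positive root exists by the intermediate value theorem. ∎

Since $x$ and $J$ are independent under $\mu$, the pattern $x(0)$ may be a fresh Gaussian input, written into the neurons with the synapses untouched. Above the threshold it is retained after this single presentation.

For tanh, the transition is continuous. In terms of the gain it occurs at $g_c=1/\mathbb E\,\mathrm{sech}^2(\sqrt TZ)$, which tends to the classical value $1$ as $T\to0$. Gaussian integration by parts gives $\gamma_c=[\mathbb E\,Z\tanh(\sqrt TZ)]^{-2}$, which decreases from $\infty$ to $\pi/2$ as $T$ grows. There is therefore no glass for $\gamma\le\pi/2$. For $\gamma>\pi/2$, the equilibrated network becomes a glass when the noise is *increased*.

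Other activations give a discontinuous transition. Take $\phi(x)=\tanh[\beta(x-\theta)]$ minus its mean under $\mathcal N(0,T)$. Then $v_0=0$, and $v_2/v_1\to\theta^2/2T$ as $\beta\to\infty$. For $\theta^2>2T$ and large $\beta$, the function $H$ initially increases, so its maximum is interior. The plateau $f$ then jumps from zero at $\gamma=1/\max H$.

*Concluding remarks.*—A noisy network with negative, non-decaying speed-driven plasticity is an equilibrium system with a quadratic energy. Its glass phase arises because only $N$ of its $N^2$ directions are available for motion at any instant. This restriction produces an almost conserved cage center, and commutators of the allowed motions release it in a time of order $N$.

The glass results require $T>0$ and $g^2=\gamma T$. Without synaptic decay this relation is reached automatically, but we have not bounded the time needed to reach it. The theorems do not decide the chaos threshold of the noiseless network at fixed $\tau_s$, which is the setting of Ref. [4]. The lifetime with a quenched baseline and finite $\tau_s$, the degenerate case $\rho=1$, and the shape of the decay at $t\sim N$ remain open.

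## Supplemental Material

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use the standard bound $\mathbb P(\|G\|>\sqrt N+\sqrt\ell+s)\le e^{-s^2/2}$ for an $N\times\ell$ standard Gaussian matrix $G$. It gives $\mathbb E(\|A\|/\sqrt N)^p\le K^p$ for $1\le p\le N$.

### A. Equilibrium: proof of Theorem 1

At $T=0$,

$$
\dot E=x\cdot\dot x-\dot x\cdot J\phi(x)=-|\dot x|^2 .
$$

Trajectories are therefore bounded, and so is $\ddot x$. Since $\dot x$ is square integrable, it tends to zero, and so does $\dot J$.

Let $T>0$. The coefficients of Eq. (5) are smooth with linear growth, so there is a unique global strong solution. By Eqs. (3) and (10), the $X_i$ and their brackets span every tangent space. Hörmander's theorem [15] then implies that $L-1$ is hypoelliptic and that the transition probabilities have densities.

Equation (6) gives $\int Lu\,d\mu=0$ for $u\in C_c^\infty$. For a well-posed martingale problem this implies that $\mu$ is invariant [16]. Hence $P_t$ is a contraction semigroup on $L^2(\mu)$ whose generator extends $L|_{C_c^\infty}$.

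To identify the generator, suppose that $u\in L^2(\mu)$ solves $Lu=u$ weakly. Then $u$ is smooth. Take smooth cutoffs $\eta_R\uparrow1$ with $|\nabla\eta_R|\le K/R$. Integration by parts gives

$$
\|\eta_Ru\|_2^2+\mathcal E(\eta_Ru)=\sum_i\|u\,X_i\eta_R\|_2^2\longrightarrow0,
$$

because the $X_i$ have bounded coefficients. So $u=0$, and $L$ is essentially self-adjoint on $C_c^\infty$. Thus $P_t$ is self-adjoint and $C_c^\infty$ is a form core. By the same cutoffs, the form domain contains all smooth functions that grow polynomially together with their gradients.

If $\mathcal E(u)=0$, then every $X_i$, and hence every bracket, annihilates the distribution $u$. So $u$ is constant. The spectral theorem gives $P_tu\to\int u\,d\mu$ in $L^2(\mu)$, and by approximation in $L^1(\mu)$. Applying this to the density of the law at time $1$ proves convergence in total variation. ∎

### B. The mode-coupling limit: proof of Theorem 2

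We use a cavity argument controlled by relative entropy. Averaging a Girsanov density over Gaussian couplings goes back to Ref. [17], and local entropy estimates for mean-field diffusions were developed in Ref. [18]. In this section constants may depend on $t_0$.

The function $F$ is Lipschitz on $[-1,1]$, because $F'(c)=\mathbb E\,\psi'(Z_1)\psi'(Z_2)$. Extend it by constants outside this interval. Equation (8) is a Volterra equation for $\dot C$ with the a priori bound $|\dot C(t)|\le e^{Kt}$. Picard iteration gives a unique global solution.

**Step 1: removing the outputs of two neurons.** Call the synapses $A_{ij}$ with $j\in\{1,2\}$ hidden, and call all other variables retained. Let $\mathbb P$ be the law of the retained variables on $[0,t_0]$. Let $\mathbb P^\circ$ be their law when the hidden synapses are deleted from Eq. (5). We claim that

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)\le K/N. \tag{12}
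$$

Let $\mathcal F_t$ be the filtration of the retained variables, and put $a_{ij}=A_{ij}(0)$ for hidden synapses. Their contribution to the drift of $y_i$ is

$$
b_i=N^{-1/2}\sum_{j\le2,\ j\ne i}\big(a_{ij}-N^{-1/2}I_{ij}\big)\psi_j,\qquad I_{ij}(t)=\int_0^t\psi_j\,dy_i .
$$

The integral $I_{ij}$ is $\mathcal F_t$-measurable, and $\mathbb E I_{ij}^2\le K$ by stationarity.

Given $a$, the retained path has a Girsanov density $\mathcal Z_t(a)$ relative to the case $a=0$. Its logarithm is a concave quadratic in $a$, and

$$
\partial_{a_{ij}}\log\mathcal Z_t=(2N)^{-1/2}\int_0^t\psi_j\,dB_i .
$$

The posterior density of $a$ is proportional to $e^{-|a|^2/2}\mathcal Z_t(a)$. Integration by parts yields

$$
\mathbb E[a_{ij}\mid\mathcal F_t]=\mathbb E[\partial_{a_{ij}}\log\mathcal Z_t\mid\mathcal F_t],
$$

whose second moment is at most $K/N$. Therefore $\hat b_i=\mathbb E[b_i\mid\mathcal F_t]$ satisfies $\mathbb E\,\hat b_i^2\le K/N^2$.

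The retained variables solve the equations defining $\mathbb P^\circ$, driven by

$$
B+2^{-1/2}\int b\,dt=\hat B+2^{-1/2}\int\hat b\,dt .
$$

The process $\hat B$ defined by this identity is an $\mathcal F_t$-Brownian motion, by Lévy's characterization. A Brownian motion plus an adapted drift $u$ has entropy at most $\frac12\mathbb E\int|u|^2dt$ relative to Wiener measure [19]. Applying this conditionally on $\mathcal F_0$ proves Eq. (12).

Relative entropy bounds the squared Hellinger distance. By Cauchy–Schwarz, every function $V$ of the retained variables satisfies

$$
|\mathbb EV-\mathbb E^\circ V|\le KN^{-1/2}\big(\mathbb EV^2+\mathbb E^\circ V^2\big)^{1/2}. \tag{13}
$$

**Step 2: solving for the two neurons.** Under $\mathbb P^\circ$, neurons $3,\dots,N$ and their incoming synapses form an autonomous bath. Given the bath, neurons $1$ and $2$ are independent and identically distributed. The vector $z=(y_1,(A_{1j})_{j\ge3})$ obeys the linear equation

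$$
dz=-uu^{\mathsf T}z\,dt+\sqrt2\,u\,dB_1,\qquad u(t)=\big(1,(-N^{-1/2}\psi_j(t))_{j\ge3}\big).
$$

Its covariance solves $\dot\Sigma=-uu^{\mathsf T}\Sigma-\Sigma uu^{\mathsf T}+2uu^{\mathsf T}$ with $\Sigma(0)=I$. Hence $\Sigma\equiv I$. Given the bath, $y_1(t)$ and $y_1(0)$ are thus jointly Gaussian and standard, with some correlation $c(t)$.

The vector $k(t)=\mathbb E^\circ[z(t)y_1(0)\mid\text{bath}]$ satisfies $\dot k=-uu^{\mathsf T}k$. Its first component is $c$, and the others are $-N^{-1/2}\int_0^t\psi_j\dot c\,ds$. Substitution gives

$$
\dot c(t)+c(t)+\int_0^tQ(t,s)\,\dot c(s)\,ds=0,\qquad Q(t,s)=\frac1N\sum_{j\ge3}\psi_j(t)\psi_j(s).
$$

Put $\Delta(t,s)=Q(t,s)-F(C(t-s))$, which is bounded. Subtracting Eq. (8) and applying Gronwall's inequality to $\int_0^t|\dot c-\dot C|$ gives

$$
|c(t)-C(t)|\le K\int_0^t\!\!\int_0^{t'}|\Delta(t',s)|\,ds\,dt' .
$$

**Step 3: closing the equation.** By stationarity under $\mathbb P$, the quantity $D(t)=\mathbb E\,\Delta(s+t,s)^2$ does not depend on $s$. The last bound and Eq. (13) give

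$$
\mathbb E^\circ[c(t)-C(t)]^2\le K\int_0^tD(s)\,ds+KN^{-1/2}. \tag{14}
$$

Let $\zeta_j=\psi_j(t)\psi_j(0)-F(C(t))$. Exchangeability under $\mathbb P$, Eq. (13) and conditional independence under $\mathbb P^\circ$ give

$$
D(t)=\mathbb E\,\zeta_1\zeta_2+O(N^{-1})=\mathbb E^\circ\big[F(c(t))-F(C(t))\big]^2+O(N^{-1/2}).
$$

Gronwall's inequality now bounds both $D(t)$ and the left side of Eq. (14) by $KN^{-1/2}$.

Repeat the last computation with $\zeta_j=y_j(t)y_j(0)-C(t)$. For $j=1,2$ its moments are bounded under both laws. We obtain

$$
\mathbb E[q_N(t)-C(t)]^2=\mathbb E^\circ[c(t)-C(t)]^2+O(N^{-1/2})\le KN^{-1/2}.
$$

By reversibility, $C_N$ is nonincreasing with values in $[0,1]$. The same is then true of its limit $C$. ∎

### C. The cage center: proof of Theorem 3

We may assume that $N$ is large. Put $\sigma=\sqrt{f(1-f)}$. For independent standard Gaussian scalars $y$ and $Z$, the variable $m=fy+\sigma Z$ has variance $f$. The difference $y-m$ is independent of $m$ and has variance $1-f$. Consequently,

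$$
\mathbb E\,\chi(m)^2=\mathbb E\,\psi(y)\chi(m)=F(f),\qquad \mathbb E\,\chi'(m)^2=F'(f). \tag{15}
$$

Equation (9) gives $\sigma\sqrt{F(f)}=f$ and $\sigma^2F'(f)/F(f)=\rho$. Fix $0<\epsilon<F(f)/2$ so small that

$$
r^2:=\sigma^2\,\frac{F'(f)+\epsilon}{F(f)-\epsilon}<1,
$$

and put $n=\lceil\log N/\log(1/r)\rceil$.

**Step 1: the test function.** Fill the diagonal of $A$ with auxiliary independent standard Gaussians. They are included in expectations, but neither $X_i$ nor $P_t$ acts on them.

Let $\Pi(v)=N^{-1/2}\eta(|v|^2/N)\,v$. Here $\eta$ is a fixed smooth function on $[0,\infty)$ with $0<\eta(s)\le s^{-1/2}$, and equality holds for $s\ge F(f)/2$. Then $|\Pi|\le1$ and $\|\Pi'\|\le KN^{-1/2}$. Also $\Pi(v)=v/|v|$ when $|v|^2\ge NF(f)/2$.

Starting from a fixed unit vector $w_0$, define

$$
m_k=fy+\sigma Aw_k,\qquad w_{k+1}=\Pi(\chi(m_k)).
$$

Our test function is $m_n$. Put $R_k=\Pi'(\chi(m_{k-1}))\,\mathrm{diag}\,\chi'(m_{k-1})$ and $M_k=\sigma AR_k$. With $e_i$ the $i$th coordinate vector, the chain rule gives

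$$
X_im_n=\sum_{k=0}^nd_{k,i}\,M_n\cdots M_{k+1}e_i,\qquad d_{k,i}=f-\frac{\sigma}{\sqrt N}\sum_{j\ne i}\psi_j\,(w_k)_j . \tag{16}
$$

The product is the identity when $k=n$, and always $|d_{k,i}|\le K$. We show that the products decay geometrically and that $d_{k,i}$ is of order $N^{-1/2}$ for $k\ge1$.

**Step 2: contraction.** We use Gaussian conditioning, as in Bolthausen's iterative construction of TAP solutions [20]. Fix $i$ and $k<n$. Define $p_{k+1}=R_{k+1}e_i$ and $p_{l+1}=\sigma R_{l+1}Ap_l$, so that

$$
M_n\cdots M_{k+1}e_i=\sigma Ap_n .
$$

Apply Gram–Schmidt to the list $w_0,\dots,w_n,p_{k+1},\dots,p_n$. When a vector lies in the span already constructed, add a new orthogonal unit vector by a fixed measurable rule. We obtain a matrix $O=(o_0,\dots,o_{\ell-1})$ with $\ell\le2n+1$ orthonormal columns.

Each $o_l$ is determined by $y$ and $Ao_0,\dots,Ao_{l-1}$. Given these, $A$ is still standard Gaussian on the orthogonal complement of $o_0,\dots,o_{l-1}$. Hence $G=AO$ has independent standard Gaussian entries and is independent of $y$.

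For $\theta\in\mathbb R^\ell$, write $m(\theta)=fy+\sigma G\theta$. With probability at least $1-e^{-N/K}$, we have $\|G\|\le2\sqrt N$ and, simultaneously for all orthonormal pairs $\theta,\omega$,

$$
\frac1N|\chi(m(\theta))|^2\ge F(f)-\epsilon,\qquad \frac1N\sum_j\chi'(m(\theta)_j)^2(G\omega)_j^2\le F'(f)+\epsilon. \tag{17}
$$

Indeed, for a fixed pair, $G\omega$ is independent of $(y,G\theta)$. Both expressions are then averages of independent subexponential variables, with means given by Eq. (15). Bernstein's inequality bounds the probability of a deviation $\epsilon/2$ by $e^{-N/K}$. On $\|G\|\le2\sqrt N$, both expressions are $K\sqrt N$-Lipschitz in $(\theta,\omega)$. A union bound over a $1/N$-net, which has $e^{O(\log^2N)}$ points, proves Eq. (17).

On this event, $\Psi(\theta)=\Pi(\chi(m(\theta)))$ maps the unit sphere of $\mathbb R^\ell$ to that of $\mathbb R^N$. By Eq. (17), its differential has norm at most $r$ on every tangent space. It therefore contracts geodesic distances by the factor $r$.

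Put $\theta_l=O^{\mathsf T}w_l$. By induction, all the $w_l$ are unit vectors and $w_{l+1}=\Psi(\theta_l)$. Since $O$ is an isometry,

$$
|w_{l+1}-w_l|\le\pi r^l\qquad(0\le l<n). \tag{18}
$$

The range of $R_l$ is orthogonal to $w_l$, so $O^{\mathsf T}p_l$ is tangent to the sphere at $\theta_l$. Moreover, $p_{l+1}=d\Psi(\theta_l)\,O^{\mathsf T}p_l$, so $|p_{l+1}|\le r|p_l|$. Using $|p_{k+1}|\le KN^{-1/2}$ and $Ap_n=GO^{\mathsf T}p_n$, we find

$$
|M_n\cdots M_{k+1}e_i|\le Kr^{n-k}. \tag{19}
$$

Let $\Omega$ be the intersection of these events over all $i$ and $k$. Then $\mathbb P(\Omega^c)\le nNe^{-N/K}$.

**Step 3: cancellation.** From now on, keep only the first $n+1$ columns of $O$ and $G$. They do not depend on $i$ or $k$. Define

$$
S_1(\theta)=\frac1N\psi(y)\cdot\chi(m(\theta)),\qquad S_2(\theta)=\frac1N|\chi(m(\theta))|^2 .
$$

For a fixed unit vector $\theta$, both have mean $F(f)$. On $\Omega$,

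$$
d_{k+1,i}=f-\sigma\frac{S_1(\theta_k)}{\sqrt{S_2(\theta_k)}}+O(N^{-1}).
$$

Since $\sigma\sqrt{F(f)}=f$ and $S_2(\theta_k)\ge F(f)/2$, it follows that

$$
|d_{k+1,i}|\le K\sum_{\alpha=1,2}|S_\alpha(\theta_k)-F(f)|+K/N. \tag{20}
$$

A bound uniform over the whole sphere would lose a logarithm. We avoid this by locating $\theta_k$ in a smaller set. For $1\le l\le k$, its $l$th coordinate is $(w_k-w_{l-1})\cdot o_l$, and its later coordinates vanish. By Eq. (18), on $\Omega$ every $\theta_k$ belongs to the deterministic box

$$
\mathcal B=\{\theta\in\mathbb R^{n+1}:\ |\theta^{(l)}|\le Kr^l\ \text{ for }0\le l\le n\}.
$$

Each $S_\alpha$ has the form $N^{-1}\sum_j\varphi(y_j,(G\theta)_j)$, with $\varphi$ bounded and Lipschitz. Let $\varepsilon_j$ be independent random signs. Symmetrization bounds the second moment of the centered supremum by a constant times that of the signed sum. The terms $\varphi(y_j,0)$ contribute $K/N$. The contraction inequality allows the remaining Lipschitz functions, which vanish at zero, to be replaced by their arguments at the cost of a constant [21]. Thus

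$$
\begin{aligned}
\mathbb E\sup_{\theta\in\mathcal B}|S_\alpha(\theta)-\mathbb ES_\alpha(\theta)|^2
&\le\frac KN+K\,\mathbb E\sup_{\theta\in\mathcal B}\Big|\frac1N\sum_j\varepsilon_j(G\theta)_j\Big|^2\\
&\le\frac KN+K\,\mathbb E\Big(\sum_lr^l\Big|\frac1N\sum_j\varepsilon_jG_{jl}\Big|\Big)^2\le\frac KN .
\end{aligned}
$$

By Eq. (20), $\|\mathbf 1_\Omega d_{k,i}\|_2\le KN^{-1/2}$ for $k\ge1$. Equations (16) and (19) now give

$$
\big(\mathbb E\,\mathbf 1_\Omega|X_im_n|^2\big)^{1/2}\le K(r^n+N^{-1/2})\le KN^{-1/2}.
$$

Everywhere, $\|M_k\|\le K\|A\|/\sqrt N$. Since $n=O(\log N)$, this gives $\mathbb E|X_im_n|^4\le N^K$. The contribution of $\Omega^c$ is therefore exponentially small, and

$$
\sum_i\mathbb E|X_im_n|^2\le K. \tag{21}
$$

**Step 4: from small Dirichlet energy to memory.** For vector-valued functions, use the inner product $(u,v)=N^{-1}\mathbb E\,u\cdot v$ and its norm $\|\cdot\|_*$. Write $m=m_n=fy+\sigma G\theta_n$, where $|\theta_n|\le1$ with equality on $\Omega$.

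Both $\mathbb E|G^{\mathsf T}y|/N$ and $\mathbb E\|G^{\mathsf T}G/N-I\|$ are $O(n/\sqrt N)$. Since $f^2+\sigma^2=f$,

$$
(y,m)=f+O(n/\sqrt N),\qquad \|m\|_*^2=f+O(n/\sqrt N).
$$

The spectral theorem, the inequality $(1-e^{-s})^2\le s$ and Eq. (21) give $\|m-P_{t/2}m\|_*^2\le Kt/N$. Finally, using $\|y\|_*=1$,

$$
\begin{aligned}
C_N(t)=\|P_{t/2}y\|_*^2&\ge2(P_{t/2}y,m)-\|m\|_*^2\\
&\ge2(y,m)-\|m\|_*^2-2\|m-P_{t/2}m\|_* .
\end{aligned}
$$

This is the claimed bound. ∎

### D. Escape from the cage: proof of Theorem 4

We use the $H_{-1}$ duality familiar from Ref. [22]. Suppose that $w=\sum_jX_j^*W_j$, where $w$ and the $W_j$ are smooth and square integrable. Then

$$
\langle w,u\rangle^2\le\mathcal E(u)\sum_j\|W_j\|_2^2
$$

for $u\in C_c^\infty$, and hence on the form domain. For $u=\int_0^sP_tw\,dt$, we have $\mathcal E(u)=\langle u,w-P_sw\rangle\le\langle u,w\rangle$. Consequently,

$$
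\int_0^\infty\langle w,P_tw\rangle\,dt\le\sum_j\|W_j\|_2^2. \tag{22}
$$

**Step 1: writing one synaptic input as a divergence.** For $r=2,3$, put

$$
u_r=-\frac{\psi\,\psi^{(r)}}{(\psi'')^2+(\psi''')^2}.
$$

By Eq. (3), these functions and all their derivatives grow at most exponentially. Fix $j\ne1$. Since $\partial_{1j}^*=A_{1j}-\partial_{1j}$, Eq. (10) gives

$$
\sum_{r=2,3}\big(\mathrm{ad}_{X_j}^{\,r}X_1\big)^*u_r(y_j)=N^{-1/2}A_{1j}\psi_j .
$$

Expand $\mathrm{ad}_{X_j}^{\,r}X_1=\sum_{p=0}^r(-1)^p\binom rpX_j^{r-p}X_1X_j^p$ and take adjoints. Separating the term $p=0$ gives

$$
N^{-1/2}A_{1j}\psi_j=X_1^*U_j+X_j^*V_j, \tag{23}
$$

where

$$
U_j=\sum_{r=2,3}(X_j^*)^ru_r(y_j),\qquad V_j=\sum_{r=2,3}\sum_{p=1}^r(-1)^p\binom rp(X_j^*)^{p-1}X_1^*(X_j^*)^{r-p}u_r(y_j).
$$

**Step 2: moment bounds.** We claim that, for every $I\subset\{2,\dots,N\}$,

$$
\|V_j\|_4\le K,\qquad\Big\|\sum_{j\in I}U_j\Big\|_4\le K\sqrt N. \tag{24}
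$$

Put $s_i=N^{-1}\sum_{k\ne i}\psi_k^2\le K$. Given $y$, the field $h_i$ is centered Gaussian with variance $s_i$. For $i\ne j$,

$$
X_ih_i=-s_i,\qquad X_is_i=0,\qquad X_iA_{ij}=-N^{-1/2}\psi_j,\qquad X_iA_{ji}=0,
$$

$$
X_ih_j=N^{-1/2}A_{ji}\psi'(y_i),\qquad X_is_j=2N^{-1}\psi_i\psi'(y_i).
$$

Thus $V_j$ is a fixed polynomial in $h_1,h_j,s_1,s_j,A_{1j},A_{j1}$ and $N^{-1/2}$. Its coefficients are functions of $y_1,y_j$ of at most exponential growth. This proves the first bound.

The same rules show that $U_j=U(y_j,h_j,s_j)$ for a function $U$ independent of $j$ and $N$. It is polynomial in its last two arguments, and its derivatives grow at most exponentially in the first. Also $\mathbb EU_j=0$, by integration by parts.

The Jacobian of the map $(y,A)\mapsto(y,h,s)$ has operator norm at most $K(1+\|A\|/\sqrt N)$. Therefore

$$
\Big|\nabla\sum_{j\in I}U_j\Big|\le K\Big(1+\frac{\|A\|}{\sqrt N}\Big)\Big(\sum_j|(\nabla U)(y_j,h_j,s_j)|^2\Big)^{1/2}.
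$$

The right side has $L^4$ norm at most $K\sqrt N$. The dimension-free Gaussian inequality $\|u-\mathbb Eu\|_4\le K\|\,|\nabla u|\,\|_4$ [23] proves the second bound.

**Step 3: conclusion.** Since $y_1=X_1^*1+h_1$, summing Eq. (23) gives

$$
y_1=X_1^*\Big(1+\sum_{j\ge2}U_j\Big)+\sum_{j\ge2}X_j^*V_j .
$$

Equations (22) and (24) yield $\int_0^\infty C_N\,dt\le KN$.

Multiplication by $y_2$ commutes with $X_j^*$ for $j\ne2$. Hence

$$
y_1y_2=N^{-1/2}A_{12}\psi_2y_2+X_1^*\Big[y_2\Big(1+\sum_{j\ge3}U_j\Big)\Big]+\sum_{j\ge3}X_j^*(y_2V_j).
$$

The first term has squared norm at most $K/N$. Call the rest $w$. By Eqs. (22) and (24), and since $\langle w,P_tw\rangle$ is nonincreasing, we have $\langle w,P_tw\rangle\le KN/t$. It follows that

$$
\mathbb E\,q_N(t)^2\le\frac3N+\|P_{t/2}(y_1y_2)\|_2^2\le K\Big(\frac1N+\frac Nt\Big).\qquad∎
$$

### E. Finite synaptic time: proof of Theorem 5

(a) Let $(\tilde y,\tilde A)$ be the rescaled process with finite $\tau_s$. Couple it to the solution $(y,A)$ of Eq. (5) with the same noise and initial data. Constants may depend on $t$. Put

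$$
D=N^{-1}\big(|\tilde y-y|^2+\|\tilde A-A\|_F^2\big).
$$

Let $S$ be the first time at which $|y|+\|A\|+\|A-A(0)\|_F\ge R\sqrt N$. Stationarity of $(y,A)$ and Doob's inequality give $\mathbb P(S\le t)\le K/R^2$.

Before $S$, the drift of $y$ has norm at most $K_R\sqrt N$, and that of $\tilde y-y$ has norm at most $K_R\sqrt{ND}$. The drift of $\tilde A-A$ therefore has Frobenius norm at most $K_R\sqrt N(\sqrt D+1/\tau_s)$. Its total quadratic variation grows at rate at most $KND$.

Itô's formula and Gronwall's inequality give $\mathbb ED(t\wedge S)\le K_R\tau_s^{-2}$, uniformly in $N$. The two overlaps differ by at most $\sqrt{D(t)}\,|y(0)|/\sqrt N$. Letting $N,\tau_s\to\infty$ and then $R\to\infty$, the claim follows from Theorem 2.

(b) The sum of the baseline and the plastic part obeys a closed equation. In rescaled variables, the generator and the form are

$$
L_\tau=L-\tau_s^{-1}\sum_{i\ne j}\partial_{ij}^*\partial_{ij},\qquad \mathcal E_\tau(u)=\mathcal E(u)+\tau_s^{-1}\sum_{i\ne j}\|\partial_{ij}u\|_2^2 .
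$$

The argument of Section A again gives reversibility with respect to $\mu$.

Since $\mathcal E_\tau\ge\mathcal E$, Section D still bounds $\int_0^\infty\mathbb E\,q_N\,dt$ by $KN$. The same duality, applied to

$$
y_1=X_1^*1+\sum_{j\ne1}\partial_{1j}^*\big(N^{-1/2}\psi_j\big),
$$

bounds it by $1+K\tau_s$. Monotonicity in $t$ gives $\mathbb E\,q_N(t)\le Kt_*/t$.

For the plateau, suppose first that $f>0$ and $\rho<1$. In the notation of Section C,

$$
\partial_{ij}m_n=\sigma\sum_{k=0}^n(w_k)_j\,M_n\cdots M_{k+1}e_i .
$$

Equation (19) and Minkowski's inequality give $\sum_j|\partial_{ij}m_n|^2\le K$ on $\Omega$, and $\Omega^c$ is negligible as before. The $\mathcal E_\tau$-energy of $m_n$ per component is thus at most $K/N+K/\tau_s$. Step 4 of Section C gives $\liminf\mathbb E\,q_N(t)\ge f$. When $f=0$, this bound holds because $\mathbb E\,q_N\ge0$.

For the opposite bound, fix $s\le t$. We have $e^{-t\xi}\le(1+s\xi)^{-1}$ for $\xi\ge0$, and the larger form has the smaller resolvent. With $C_N$ denoting the autocorrelation at $\tau_s=\infty$,

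$$
\mathbb E\,q_N(t)\le\langle y_1,(1-sL_\tau)^{-1}y_1\rangle\le\langle y_1,(1-sL)^{-1}y_1\rangle=\int_0^\infty e^{-u}C_N(su)\,du .
$$

Letting $N\to\infty$ and then $s\to\infty$ gives $\limsup\mathbb E\,q_N(t)\le C(\infty)\le f$. ∎
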